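\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title[The mean-field theorem for functions]{A short proof of the mean-field theorem for variational Bayes' method on function spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational Bayes' method (VBM) replaces a posterior measure by the nearest measure in a tractable family. For product measures on infinite-dimensional space, it rests on a theorem of Jia, Zhao, Xu, Meng and Leung: a nearest admissible measure exists and solves the mean-field equations. In this paper, we give a self-contained proof of about one page that uses no topology on the parameter space. Instead of proving that the admissible family is closed, we apply one cycle of coordinate updates to the limit of a minimizing sequence. A single inequality then shows that the limit is admissible, is optimal, and solves the equations. The constants defining admissibility may depend on the measure, or may be prescribed and at least as large as the bounds in the hypotheses. Examples show that the statement is false for arbitrary prescribed constants, and that the weak closedness used in the original proof does not hold.
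\end{abstract}

\maketitle

\section{Introduction}

In the Bayesian treatment of an inverse problem for a partial differential equation, the unknown is a function and the answer is a probability measure on a function space \cite{Stuart}. Sampling this measure can require a great many forward solves. Variational Bayes' method (VBM) offers a cheaper alternative, which is to minimize the Kullback--Leibler (KL) divergence to the posterior over a simple family. When the family consists of product measures, the optimality conditions are the mean-field equations, and cycling through them gives a practical algorithm \cite{Bishop,JinZou}.

On infinite-dimensional space, Pinski et al.\ \cite{Pinski} studied Gaussian families by the direct method of the calculus of variations. Jia et al.\ \cite{Jia} then treated product measures. Their main result, Theorem 2.10 in \cite{Jia}, asserts that the minimum over an admissible family $\cA=\prod_j\cA_j$ is attained at a solution of the mean-field equations. This framework has since been used for generative networks \cite{VINet} and for non-centered hierarchical models \cite{SuiJia}.

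The proof in \cite{Jia} has four parts:
\begin{enumerate}
\item an existence theorem for weakly closed families, quoted from \cite{Pinski};
\item weak closedness of products of weakly closed families;
\item weak closedness of each $\cA_j$ (Theorem 2.9 in \cite{Jia});
\item the classical identity for the divergence as a function of one factor.
\end{enumerate}
The third part is the longest, and its statement is not correct (Example \ref{ex:closed}). Related finite-dimensional results follow a similar route. Lacker et al.\ \cite{LMY} obtain a minimizer among all product measures from weak compactness of the sublevel sets of the divergence, and prove the equations for strongly log-concave targets with a growth bound. Nguyen and Vu \cite[Section 3]{NguyenVu} treat a class of smooth nonconvex potentials by Prokhorov's theorem, weak lower semicontinuity and moment estimates. These results do not address membership in $\cA_j$.

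Our observation is that closedness of $\cA$ is not needed. The hypotheses of the theorem are upper bounds on integrals of nonnegative functions, so they pass to a setwise limit by Fatou's lemma. They then guarantee that one cycle of the algorithm carries this limit into $\cA$. Since the cycle cannot go below the infimum, it cannot move the limit at all. This paper contributes the following.
\begin{itemize}
\item We prove Theorem 2.10 of \cite{Jia} without parts (1)--(3). Beyond integration theory, the only tool is weak compactness of bounded sequences in $L^2$. The proof also shows that the minimum is finite and that every minimizer solves the equations.
\item We make precise how large the constants in the definition of $\cA_j$ should be, which \cite{Jia} leaves open, and show that some such requirement is necessary when they are prescribed.
\item We show that the same argument covers the hierarchical Gaussian model of \cite{Jia}.
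\end{itemize}
The individual ingredients are known. The identity in part (4) appears in \cite[Chapter 10]{Bishop}, \cite{Jia} and \cite[Lemma 3.5]{NguyenVu}. Setwise compactness under an entropy bound is classical \cite[Section 6.2]{DZ}, and we prove it by the truncation argument behind the Dunford--Pettis theorem. Following a limit through one cycle of updates is familiar from the convergence theory of coordinate descent; see Arnese and Lacker \cite{ArneseLacker} for the mean-field case. Here that device takes the place of the closedness theorem.

Section \ref{sec:general} states the general result. Section \ref{sec:appl} treats a linear inverse problem, Section \ref{sec:examples} contains the counterexamples, and Section \ref{sec:concl} concludes. Proofs are collected in the Appendix. The main theorem needs only Section \ref{sec:general} and the first two proofs of the Appendix.

\section{General theory}\label{sec:general}

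Subsection \ref{sec:limits} provides limits of minimizing sequences, and Subsection \ref{sec:mf} states the mean-field theorem.

\subsection{Existence of limits}\label{sec:limits}
Let $\cH=\prod_{j=1}^M\cH_j$ be a product of separable Hilbert spaces. All functions and measures are Borel. For probability measures $\nu\ll\mu$, put
\[
\KL(\nu\|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu ,
\]
and put $\KL(\nu\|\mu)=\infty$ if $\nu\not\ll\mu$. The negative part of the integrand is always $\nu$-integrable, because $t\log t\ge-1$. The divergence is nonnegative and vanishes only for $\nu=\mu$.

For probability measures on $\cH$, we write $\nu_n\to\nu$ if
\begin{equation}\label{eq:fatou}
\int F\,d\nu\le\liminf_{n\to\infty}\int F\,d\nu_n
\qquad\text{for every Borel }F:\cH\to[0,\infty].
\end{equation}
This is a convenient form of setwise convergence. The choices $F=1_E$ and $F=1_{E^c}$ give $\nu_n(E)\to\nu(E)$ for every Borel set $E$. Hence common null sets of the $\nu_n$ are null for $\nu$. Taking $E$ to be a rectangle, we also see that a limit of product measures is a product measure.

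\begin{lemma}\label{lem:limit}
If $\KL(\nu_n\|\mu)\to m<\infty$, then a subsequence converges in the sense of \eqref{eq:fatou} to a probability measure $\nu$ with $\KL(\nu\|\mu)\le m$.
\end{lemma}

\subsection{Mean-field equations for functions}\label{sec:mf}
We work in the setting of \cite{Jia}, omitting continuity assumptions that we do not use.

\begin{assumptions}\label{ass}
The posterior $\mu$, the prior $\mu_0$ and the reference probability measure $\mu_r=\prod_j\mu_r^j$ satisfy $d\mu\propto e^{-\Phi}d\mu_0$ and $d\mu_0\propto e^{-\Phi^0}d\mu_r$ for real-valued $\Phi$ and $\Phi^0$. Thus
\[
d\mu=Z^{-1}e^{-V}d\mu_r,\qquad V:=\Phi^0+\Phi .
\]
For each $j$, a Hilbert space $\mathcal Z_j$ is embedded in $\cH_j$, and the sets
\[
T_N^j=\{x_j\mid 1/N\le\|x_j\|_{\mathcal Z_j}\le N\}
\]
satisfy $\sup_N\mu_r^j(T_N^j)=1$. Functions $a_j(\epsilon,\cdot)\in L^1(\mu_r^j)$ are given for $\epsilon\in[0,\epsilon_0^j)$. We write $w_j=\max(1,a_j(\epsilon,\cdot))$, and every inequality containing $w_j$ is required for all these $\epsilon$.
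\end{assumptions}

Call a potential $\phi:\cH_j\to\mathbb R$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\phi\le C_N\ \text{ on }T_N^j\ \text{ for all }N,
\qquad \int e^{-\phi}w_j\,d\mu_r^j\le C .
\end{equation}
Let $\cA_j$ be the set of probability measures $Z_\phi^{-1}e^{-\phi}\mu_r^j$ with $\phi$ admissible, where $Z_\phi=\int e^{-\phi}d\mu_r^j$. Let $\cA$ be the set of products $\prod_j\nu^j$ with $\nu^j\in\cA_j$, which is understood to be nonempty. The problem is
\begin{equation}\label{eq:problem}
\argmin_{\nu\in\cA}\KL(\nu\|\mu).
\end{equation}

The positive constants in \eqref{eq:adm} are not specified in \cite{Jia}, where $C$ is said to be arbitrarily large. We allow each of them to be either \emph{free}, meaning finite but dependent on $\phi$ as in \cite{VINet,SuiJia}, or \emph{prescribed}, meaning the same for all $\phi$.

For a product measure $\nu$, write $\nu^{-i}=\prod_{j\ne i}\nu^j$ and $x_{-i}=(x_j)_{j\ne i}$. With $V^\pm=\max(\pm V,0)$, define
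\[
V_i^\pm[\nu](x_i)=\int V^\pm(x_i,x_{-i})\,\nu^{-i}(dx_{-i})\in[0,\infty].
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass} hold. Suppose that there are numbers $B_N,B\in[0,\infty)$ such that, for every $\nu\in\cA$ and every $i$,
\begin{equation}\label{eq:hyp}
V_i^+[\nu]\le B_N\ \text{ on }T_N^i\ \text{ for all }N,
\qquad \int \exp\big(V_i^-[\nu]\big)\,w_i\,d\mu_r^i\le B .
\end{equation}
Let the constants in \eqref{eq:adm} be free or, where prescribed, large in the sense that
\begin{equation}\label{eq:large}
C_N\ge B_N,\qquad C\ge B .
\end{equation}
Then problem \eqref{eq:problem} has a solution, and its minimum is finite. Every solution $\nu=\prod_i\nu^i$ satisfies $d\nu^i\propto e^{-\Phi_i^r}d\mu_r^i$, and hence $d\nu\propto\exp(-\sum_i\Phi_i^r)\,d\mu_r$, where
\begin{equation}\label{eq:mf}
\Phi_i^r(x_i)=\int\big(\Phi^0(x)+\Phi(x)\big)\prod_{j\ne i}\nu^j(dx_j)+\mathrm{Const}
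\qquad\text{for $\mu_r^i$-a.e.\ }x_i .
\end{equation}
\end{theorem}

\begin{remark}
The bounds \eqref{eq:hyp} are conditions (2.17) and (2.18) of \cite{Jia}, with names given to the two suprema. For free constants, Theorem \ref{thm:main} is therefore Theorem 2.10 of \cite{Jia} with no further hypothesis. For prescribed constants, the statement becomes false if \eqref{eq:large} is simply deleted (Subsection \ref{sec:const}). Remark \ref{rem:weak} relaxes \eqref{eq:large} to the property that the original proof uses tacitly. One may also let both $B$ and $C$ depend on $\epsilon$, with no change in the proof.
\end{remark}

\section{Application to a linear inverse problem}\label{sec:appl}

In hierarchical models, the bounds in \eqref{eq:hyp} usually depend on moments of $\nu$. Our argument still applies if the posterior has the corresponding moments. We say that a probability measure $\sigma\ll\mu_r^j$ has \emph{finite moments} if $\sup_\epsilon\int w_j\,d\sigma<\infty$, and we denote the marginals of $\mu$ by $\mu^j$.

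\begin{proposition}\label{prop:moments}
Let Assumptions \ref{ass} hold, and let $\mu_r^1,\dots,\mu_r^M$ and $\mu^2,\dots,\mu^M$ have finite moments. Suppose that, for each $i$, \eqref{eq:hyp} holds with bounds depending on $\nu$ whenever the factors $\nu^j$, $j\ne i$, have finite moments. Then the conclusions of Theorem \ref{thm:main} hold for free constants and for all sufficiently large prescribed constants.
\end{proposition}

Consider the model of Subsection 3.1 in \cite{Jia}. The data $d\in\mathbb R^{N_d}$ equal $Hu$ plus Gaussian noise of precision $\tau$, where $H$ is bounded and linear. The unknowns are $(u,\lambda,\tau)$, in this order, with $\log\lambda$ and $\log\tau$ as Hilbert coordinates and $\mathcal Z_j=\cH_j$. The reference measure is
\[
\mu_r=\mathcal N(u_0,\mathcal C_0)\times\mathrm{Gamma}(\alpha_0,\beta_0)\times\mathrm{Gamma}(\alpha_1,\beta_1).
\]
The prior is obtained by dividing the first $K$ eigenvalues of $\mathcal C_0$ by $\lambda$. If $(e_k,\gamma_k)$ are the eigenpairs of $\mathcal C_0$ and $Q(u)=\sum_{k\le K}\gamma_k^{-1}\langle u-u_0,e_k\rangle^2$, then
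\[
V=\frac{\lambda-1}{2}Q(u)+\frac\tau2\|Hu-d\|^2-\frac K2\log\lambda-\frac{N_d}2\log\tau .
\]
As in \cite{Jia}, the functions $a_j$ are $\|u\|^2$, $\max(-\log\lambda,e^{\epsilon\lambda})$ and $\max(-\log\tau,e^{\epsilon\tau})$. We take $\epsilon_0^j<\min(\beta_0,\beta_1)$.

Since $\mu\le c\,\tau^{N_d/2}\mu_0$ for a constant $c$, the posterior marginals of $\lambda$ and $\tau$ have finite moments. So do the reference measures. Moreover,
\begin{align*}
V^+&\le c(1+\|u\|^2)(\lambda+\tau)+c|\log\lambda|+c|\log\tau|,\\
V^-&\le\tfrac12(1-\lambda)^+Q(u)+\tfrac K2\log^+\lambda+\tfrac{N_d}2\log^+\tau .
\end{align*}
The first line gives the first bound in \eqref{eq:hyp}. By the second line, the three functions $\exp(V_i^-[\nu])$ are at most constant multiples of
\[
e^{\theta Q(u)/2},\qquad \max(1,\lambda)^{K/2},\qquad \max(1,\tau)^{N_d/2},
\]
where $\theta=\int(1-\lambda)^+d\nu^\lambda<1$. Each is integrable against the corresponding $w_i\,d\mu_r^i$, uniformly in $\epsilon$. Hence Proposition \ref{prop:moments} applies.

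\section{Concrete counterexamples}\label{sec:examples}

In this section, $\cH_j=\mathcal Z_j=\mathbb R$ and $\mu_0=\mu_r$, so that $V=\Phi$.

\subsection{Weak closedness}
\begin{example}\label{ex:closed}
Let $\mu_r^j=\mathcal N(0,1)$, $w_j=1$ and $\eta_n=\mathcal N(0,1/n)$. Given $C>1$, take $0<\delta\le C-1$. The potential $\phi_n=-\log(1+\delta\,d\eta_n/d\mu_r^j)$ is negative and has $Z_{\phi_n}=1+\delta$. Thus $(\mu_r^j+\delta\eta_n)/(1+\delta)\in\cA_j$. The weak limit of these measures has an atom at the origin, so it is not in $\cA_j$. This applies to both free and prescribed constants.
\end{example}

\subsection{Prescribed constants}\label{sec:const}
\begin{example}\label{ex:small}
Keep $\mu_r^j=\mathcal N(0,1)$ and $w_j=1$, prescribe any $C_N>0$ and $C\ge1$, and let $\Phi(x)=t\min(x_1^2,1)$ with $t>0$. Then \eqref{eq:hyp} holds with $B_N=t$ and $B=1$. Equation \eqref{eq:mf} forces $d\nu^1\propto e^{-\Phi}d\mu_r^1$, and this density tends to zero uniformly on $[1,2]$ as $t\to\infty$. Every member of $\cA_1$ has density at least $e^{-C_2}/C$ there. So the conclusion fails for large $t$.
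\end{example}

It is not even enough that the suprema in \eqref{eq:hyp} be finite for every choice of prescribed constants, with the choice made after $\Phi$ is given.

\begin{example}\label{ex:all}
Put $a(1)=0$ and, for integers $k\ge2$,
\[
a(k)=16e^{a(k-1)},\qquad p(k)=2e^{2-k}/a(k).
\]
Then $\sum_{k\ge2}p(k)e^{a(k-1)}\le1/4$. Choose $p(1)$ to make $p$ a probability measure. Let $M=2$, $\mu_r=p\times p$ and $a_1=a_2=a$, and note that $\int a\,dp<\infty$. Set $\Phi(k,k)=0$ and $\Phi(k,l)=-\min(a(k),a(l))$ for $k\ne l$. Extend $a\ge0$ and $\Phi\le0$ continuously. We have
\begin{equation}\label{eq:mass}
\sum_{(k,l)\ne(1,1)}e^{-\Phi(k,l)}p(k)p(l)\le2\sum_{k\ge2}p(k)e^{a(k-1)}\le\frac12 ,
\end{equation}
so $Z<\infty$. For any prescribed constants and $\nu\in\cA$, the inequality $Z_\phi\ge p(1)e^{-C_1}$ gives $\int a\,d\nu^j\le Ce^{C_1}/p(1)$. The same number bounds $V_i^-[\nu]$ almost everywhere, and $V^+=0$. Thus \eqref{eq:hyp} holds with finite bounds.

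Let $C\ge\int w_1\,dp$, so that $\mu_r\in\cA$, and suppose that a minimizer $\nu$ satisfies \eqref{eq:mf}. Then $\KL(\nu\|\mu)\le\KL(\mu_r\|\mu)\le\log Z$. Inequality \eqref{eq:dom} of the Appendix gives $\nu^j\le Z\mu^j$, and so $\nu^j(1)\ge1/2$ by \eqref{eq:mass}. Put $s_j(k)=\sum_{l<k}a(l)\nu^j(l)$. Comparing \eqref{eq:mf} at $k\ge2$ and at $1$, we get
\[
s_1(k+1)-s_1(k)=a(k)\nu^1(k)\ge\tfrac12a(k)p(k)e^{s_2(k)}=e^{s_2(k)-(k-2)},
\]
and likewise with the two factors exchanged. By induction, $s_j(k)\ge k-2$. Hence $\int a\,d\nu^j=\infty$, which contradicts $\nu\in\cA$.
\end{example}

\section{Conclusion}\label{sec:concl}

We have derived the mean-field theorem for functions from Fatou's lemma and one cycle of coordinate updates. The proof uses the spaces $\cH_j$ only as measurable spaces, and the sets $T_N^j$ only as an exhaustion up to a null set. It therefore applies directly to positive or discrete hyper-parameters. It does not address uniqueness of the minimizer, or convergence of the algorithm from a given initial measure.

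\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:limit}}
\begin{proof}
After dropping finitely many terms, the densities $g_n=d\nu_n/d\mu$ satisfy $\int g_n\log^+g_n\,d\mu\le c$ for some $c<\infty$. Hence, for integers $k\ge2$,
\[
1-c/\log k\le\int(g_n\wedge k)\,d\mu\le1 .
\]
Pass to a diagonal subsequence along which, for each $k$, the bounded sequence $g_n\wedge k$ has a weak limit $h_k$ in $L^2(\mu)$. The $h_k$ are nonnegative and increase to a function $g$ of integral one. Put $\nu=g\mu$. For $F\ge0$,
\[
\int(F\wedge k)h_k\,d\mu=\lim_n\int(F\wedge k)(g_n\wedge k)\,d\mu\le\liminf_n\int F\,d\nu_n ,
\]
and letting $k\to\infty$ gives \eqref{eq:fatou}.

For $\delta>0$, the inequality $\log t\le t-1$ yields $\int\log\frac{g+\delta}{g_n}\,d\nu_n\le\delta$. Since $\log(g+\delta)$ is bounded below, \eqref{eq:fatou} applies to it. Therefore
\[
\KL(\nu\|\mu)\le\int\log(g+\delta)\,d\nu\le\liminf_n\int\log(g+\delta)\,d\nu_n\le m+\delta .
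\]
Now let $\delta\to0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $\overline\cA\supset\cA$ be the set of limits of sequences in $\cA$ in the sense of \eqref{eq:fatou}. Its members are product measures, absolutely continuous with respect to $\mu_r$.

\emph{Step 1: limits can be updated.}
Let $\nu_n\to\nu$ with $\nu_n\in\cA$. For fixed $x_i$, inequality \eqref{eq:fatou} with $F=V^\pm(x_i,\cdot)$ reads
\[
V_i^\pm[\nu](x_i)\le\liminf_nV_i^\pm[\nu_n](x_i).
\]
So $\nu$ satisfies the first bound in \eqref{eq:hyp} and, by Fatou's lemma, the second. In particular, both functions $V_i^\pm[\nu]$ are finite outside a $\mu_r^i$-null set. Put
\[
\phi=V_i^+[\nu]-V_i^-[\nu]=\int V\,d\nu^{-i}
\]
outside this set, and $\phi=0$ on it. Then $\phi\le B_N$ on $T_N^i$ and $\int e^{-\phi}w_i\,d\mu_r^i\le B$, so
\[
\tilde\nu^i:=Z_\phi^{-1}e^{-\phi}\mu_r^i\in\cA_i .
\]
The updated measure $U_i\nu:=\tilde\nu^i\times\nu^{-i}$ is again in $\overline\cA$. Indeed, \eqref{eq:fatou} applied to $\int F\,d\tilde\nu^i$ shows that it is the limit of $\tilde\nu^i\times\nu_n^{-i}\in\cA$.

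\emph{Step 2: the gain from an update.}
For a probability measure $\sigma\ll\mu_r^i$, we have, $\sigma\times\nu^{-i}$-almost everywhere,
\[
\log\frac{d(\sigma\times\nu^{-i})}{d\mu}
=\log\frac{d\sigma}{d\tilde\nu^i}+\log\frac{d\nu^{-i}}{d\mu_r^{-i}}+\log\frac{Z}{Z_\phi}+(V-\phi).
\]
The left side has an integrable negative part, so we may integrate first against $\nu^{-i}$, which removes $V-\phi$, and then against $\sigma$. The choices $\sigma=\tilde\nu^i$ and $\sigma=\nu^i$ give, with values in $[0,\infty]$,
\begin{align}
\KL(U_i\nu\|\mu)&=\KL(\nu^{-i}\|\mu_r^{-i})+\log(Z/Z_\phi),\label{eq:value}\\
\KL(\nu\|\mu)&=\KL(\nu^i\|\tilde\nu^i)+\KL(U_i\nu\|\mu).\label{eq:gain}
\end{align}

\emph{Step 3: one cycle.}
Let $m$ be the infimum in \eqref{eq:problem}. By \eqref{eq:hyp}, $\int w_i\,d\mu_r^i\le B$ for each $i$, so $\mu_r\in\cA$. Then $U_1\mu_r\in\cA$, and \eqref{eq:value} shows that $m<\infty$. By Lemma \ref{lem:limit}, there is $\nu\in\overline\cA$ with $\KL(\nu\|\mu)\le m$.

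Take any such $\nu$; this includes every solution of \eqref{eq:problem}. Apply $U_1,\dots,U_M$ in turn, and denote the successive new factors by $\tilde\nu^1,\dots,\tilde\nu^M$. Their product lies in $\cA$. Hence \eqref{eq:gain}, used $M$ times, gives
\[
m\ge\KL(\nu\|\mu)=\sum_{i=1}^M\KL(\nu^i\|\tilde\nu^i)+\KL\Big(\prod_{i=1}^M\tilde\nu^i\,\Big\|\,\mu\Big)
\ge\sum_{i=1}^M\KL(\nu^i\|\tilde\nu^i)+m .
\]
Thus $\nu^i=\tilde\nu^i$ for all $i$, so $\nu$ belongs to $\cA$ and attains $m$. Since no update changed $\nu$, we have $U_i\nu=\nu$ for all $i$, which is \eqref{eq:mf}.
\end{proof}

\begin{remark}\label{rem:weak}
When all constants are prescribed, \eqref{eq:large} can be relaxed to $U_i\cA\subset\cA$ for all $i$. The proof in \cite{Jia} uses admissibility of the update without comment when it replaces $\nu^i$ by $\tilde\nu^i$.

To see that this suffices, put $b_j(x_j)=\inf\{C_N\mid x_j\in T_N^j\}$, which is finite almost everywhere. A probability measure $\sigma\ll\mu_r^j$ lies in $\cA_j$ exactly when $z\sigma\ge e^{-b_j}\mu_r^j$ and $z\int w_j\,d\sigma\le C$ for some $z\in[Z_{b_j},C]$. These conditions pass to the limit \eqref{eq:fatou} along a subsequence on which $z$ converges. Hence $\overline\cA=\cA$, and the conclusion of Step 1 holds. In Step 3, replace $\mu_r$ by the member of $\cA$ with potentials $b_j\ge0$. Its factors have bounded densities, so \eqref{eq:value} again gives $m<\infty$.
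\end{remark}

\noindent\textbf{Proof of Proposition \ref{prop:moments}}
\begin{proof}
We first record a bound of the kind found in \cite[Corollary 6.1]{Lee}. Suppose that $\nu$ is a product measure of finite divergence whose update $U_i\nu$ is defined. By Jensen's inequality, for almost every $x_i$,
\[
e^{-\phi-\KL(\nu^{-i}\|\mu_r^{-i})}
=\exp\int\Big(-V-\log\frac{d\nu^{-i}}{d\mu_r^{-i}}\Big)d\nu^{-i}
\le\int e^{-V}d\mu_r^{-i}=Z\,\frac{d\mu^i}{d\mu_r^i}.
\]
Together with \eqref{eq:value} and \eqref{eq:gain}, this gives
\begin{equation}\label{eq:dom}
\tilde\nu^i\le e^{\KL(U_i\nu\|\mu)}\mu^i\le e^{\KL(\nu\|\mu)}\mu^i .
\end{equation}

Let the constants be free. Whenever $\nu\ll\mu_r$ is a product measure whose factors $\nu^j$, $j\ne i$, have finite moments, the construction in Step 1 gives $\tilde\nu^i\in\cA_i$, and Step 2 applies. Members of $\cA_i$ have finite moments. As $\mu_r\in\cA$, we get $m<\infty$ as before.

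Take a minimizing sequence with divergences at most $m+1$, and apply one cycle to each term. The new sequence is still minimizing, and by \eqref{eq:dom} its factors satisfy $\nu_n^j\le e^{m+1}\mu^j$. The limit $\nu$ from Lemma \ref{lem:limit} inherits this bound, so $\nu^2,\dots,\nu^M$ have finite moments. The cycle $U_1,\dots,U_M$ can therefore be applied to $\nu$, as it can to any member of $\cA$. Step 3 gives the conclusions.

Finally, prescribe any constants so large that the potentials of this minimizer satisfy \eqref{eq:adm}. The resulting family is contained in the free one and has the same minimum. Its minimizers are thus minimizers of the free problem, and they satisfy \eqref{eq:mf}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ArneseLacker}
M.~Arnese and D.~Lacker, \emph{Convergence of coordinate ascent variational inference for log-concave measures via optimal transport}, arXiv:2404.08792, 2024.

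\bibitem{Bishop}
C.~M. Bishop, \emph{Pattern Recognition and Machine Learning}, Springer, 2006.

\bibitem{DZ}
A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{VINet}
J.~Jia, Y.~Wu, P.~Li, and D.~Meng, \emph{Variational inverting network for statistical inverse problems of partial differential equations}, J. Mach. Learn. Res. \textbf{24} (2023), 1--60.

\bibitem{Jia}
J.~Jia, Q.~Zhao, Z.~Xu, D.~Meng, and Y.~Leung, \emph{Variational Bayes' method for functions with applications to some inverse problems}, SIAM J. Sci. Comput. \textbf{43} (2021). Statement and equation numbers refer to arXiv:1907.03889.

\bibitem{JinZou}
B.~Jin and J.~Zou, \emph{Hierarchical Bayesian inference for ill-posed problems via variational method}, J. Comput. Phys. \textbf{229} (2010), 7317--7343.

\bibitem{LMY}
D.~Lacker, S.~Mukherjee, and L.~C. Yeung, \emph{Mean field approximations via log-concavity}, arXiv:2206.01260, 2022.

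\bibitem{Lee}
S.~Y. Lee, \emph{Gibbs sampler and coordinate ascent variational inference: a set-theoretical review}, arXiv:2008.01006, 2020.

\bibitem{NguyenVu}
V.~Nguyen and T.~Vu, \emph{Stability of finite-batch particle mean-field variational inference beyond strong convexity}, arXiv:2608.11486, 2026.

\bibitem{Pinski}
F.~J. Pinski, G.~Simpson, A.~M. Stuart, and H.~Weber, \emph{Kullback--Leibler approximation for probability measures on infinite dimensional spaces}, SIAM J. Math. Anal. \textbf{47} (2015), 4091--4122.

\bibitem{Stuart}
A.~M. Stuart, \emph{Inverse problems: a Bayesian perspective}, Acta Numer. \textbf{19} (2010), 451--559.

\bibitem{SuiJia}
J.~Sui and J.~Jia, \emph{Non-centered parametric variational Bayes' approach for hierarchical inverse problems of partial differential equations}, arXiv:2211.10703, 2022.

\end{thebibliography}

\end{document}
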